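\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\Rbc}{R_{\rm bc}}

\begin{document}
\title{Divergence and Convergence of the Binary-Correlation Series for the $k$-Body Random-Interaction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Srednicki found numerically that, for $k=1$, the binary-correlation series of the unitary $k$-body model of fermions has a singularity that prevents Borel summation. We settle the behavior of this series for every $k$. Suppose first that the contractions between the two traces are kept at leading order in the number $\ell$ of levels, at a fixed filling strictly between zero and one. Then the Borel transform has a double pole at an explicit point for $k=1$, and zero radius of convergence for $k\ge2$. If these contractions are kept exactly, the series instead converges absolutely, even on the real axis. For fixed $k$ and filling bounded away from one, its sum vanishes as $\ell\to\infty$. If the particle number also grows, the sum gives the leading term of the true correlation function off the real axis. We do not determine the statistics on the scale of the level spacing.
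\end{abstract}

\section{Introduction}

Benet, Rupp, and Weidenm\"uller (BRW) \cite{brw1,brw2} argued that the $k$-body random-interaction model has Poisson statistics in the dilute limit. Srednicki \cite{sred} objected that their argument rests on a series with no evident sum. The model describes $m$ fermions in $\ell$ levels, $1\le k\le m<\ell$, with hamiltonian
\begin{equation}
H=\sum_{J,I}V_{JI}\,O_{JI},\qquad
O_{JI}=a^\dagger_{j_1}\cdots a^\dagger_{j_k}a_{i_k}\cdots a_{i_1}.
\end{equation}
Here $J$ and $I$ run over increasing $k$-tuples of levels. We treat the unitary ensemble, so $V$ is a centered hermitian Gaussian matrix with
\begin{equation}
\overline{V_{JI}V_{J'I'}}=v_0^2\,\delta_{JI'}\delta_{IJ'},\qquad
v_0^{-2}=\binom mk\binom{\ell-m+k}{k}.
\label{v0}
\end{equation}
An overbar denotes the ensemble average.

Using the binary correlation method of Mon and French \cite{mf}, BRW expanded the two-point function in the number $n$ of contractions that join its two traces. Each term vanishes as $\ell\to\infty$. Srednicki computed the leading large-$\ell$ coefficients for $k=1$. A numerical fit to their growth indicated a pole of the Borel transform on the integration contour. He stressed that his approximation requires $n\ll\ell$. This left three tasks: to prove the growth law, to treat the interacting models $k\ge2$, and to remove the approximation.

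The objection is discussed in the review \cite{bw}. Kota \cite{kota22}, who computed the moments of the two-point function through total order eight, still describes the BRW result as inconclusive. For $k=1$ the form factor has since been studied by other methods \cite{lvg,wjs}. Much more work concerns the related Sachdev--Ye--Kitaev (SYK) model of Majorana fermions. There, contractions between traces are analyzed in \cite{cotler,jv,bbnr}, and the resulting expansion is expected in \cite{bbnr} to be asymptotic. Rigorous SYK results include a mesoscopic local law \cite{bc} and fluctuation bounds at high temperature \cite{zl,knns}. We know of no earlier result on the large-order growth of the BRW series for $k\ge2$, or on its convergence with exact coefficients.

In this paper we carry out all three tasks. At leading order, with $k$ and the filling fixed, Srednicki's obstruction is real, and it is more severe for $k\ge2$. However, it is caused by the leading-order approximation. With exact contractions between the traces, the series needs no regularization.

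In section~2 we recall the method and state our results. Section~3 treats the leading order, and section~4 treats finite $\ell$. In section~5 we compare the series with the true correlation function. Section~6 explains why none of this implies Poisson statistics. A sum over permutations is evaluated in the Appendix.

\section{The binary correlation method}

Let $D=\binom\ell m$, and let $\tr=D^{-1}\Tr$ be the normalized trace on the $m$-particle space. The object of interest is
\begin{equation}
R(z_1,z_2)=\overline{G(z_1)G(z_2)}-\overline{G(z_1)}\;\overline{G(z_2)},
\qquad G(z)=\tr\frac1{z-H}.
\end{equation}
The method expands $R$ in powers of $H$ and gives weight one to each Wick contraction inside a single trace. In the form given in \cite{sred}, the result is
\begin{align}
\Rbc(z_1,z_2)&=\sum_{n\ge1}T_n\,g_n(z_1)g_n(z_2),\label{series}\\
g_n(z)&=\frac{(\mp i)^{n+1}}{n!}\int_0^\infty du\,u^n e^{\pm izu-u^2/2}.
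\label{gn}
\end{align}
The upper signs apply in the upper half-plane and the lower signs in the lower one. Real $z$ is allowed with either choice. The coefficient $T_n$ is the part of $\overline{\tr H^n\,\tr H^n}$ in which every contraction joins the two traces. We take (\ref{series}) and (\ref{gn}) as the definition of $\Rbc$. Summing formally under the integrals gives, for $z_1$ in the upper half-plane,
\begin{equation}
\Rbc=\mp\int_0^\infty\!\!\int_0^\infty du\,dv\;
e^{i(z_1u\pm z_2v)-(u^2+v^2)/2}F(\mp uv),
\quad F(y)=\sum_{n\ge1}\frac{T_n\,y^n}{(n!)^2},
\label{borel}
\end{equation}
with the signs fixed by $z_2$.

Our first result concerns the leading behavior of each $T_n$.

\begin{theorem}\label{lead}
Fix $k\ge1$ and $0<f<1$, and put
\begin{equation}
x=\frac f{1-f},\qquad \lambda=\frac{(1+x)^2}{x\,(\pi^2+\ln^2x)}.
\label{lambda}
\end{equation}
As $\ell\to\infty$ with $m/\ell\to f$, the limit $M_n=\lim\ell^{kn}T_n/(n!)^2$ exists for every $n\ge1$.

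{\rm(a)} There is a constant $c=c(k,f)>0$ such that, for all $n\ge1$,
\begin{equation}
c\,n^{-k}\lambda^{kn}\,\frac{(kn)!}{n!}\ \le\ M_n\ \le\
\max(x,1/x)^{kn}\,\frac{(kn)!}{n!}.
\label{twosided}
\end{equation}
In particular, ${\cal M}(y)=1+\sum_{n\ge1}M_ny^n$ has zero radius of convergence for $k\ge2$.

{\rm(b)} For $k=1$, ${\cal M}$ extends to a meromorphic function with a double pole at $y=1/\lambda$. For some $C_f>0$,
\begin{equation}
\frac{M_n}{\lambda^n}=
\begin{cases}
C_f\,n+O(1),& f\ne\frac12,\\[2pt]
C_f\,[1+(-1)^ne^{-\pi^2/2}]\,n+O(1),& f=\frac12.
\end{cases}
\label{k1asym}
\end{equation}
There is a pole on the negative real axis if and only if $f=\frac12$.
\end{theorem}

The approximation of \cite{sred} replaces $F(y)$ by ${\cal M}(y/\ell^k)-1$. For $x=0.001$, $0.01$, $0.1$, $0.5$, and $1$, eq.~(\ref{lambda}) gives $\lambda=17.4$, $3.28$, $0.797$, $0.435$, and $0.405$. These are the five values fitted in \cite{sred}.

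Our second result keeps $T_n$ exact. The first coefficient is \cite{brw2,kota22}
\begin{equation}
T_1=\binom mk\Big/\left[\binom\ell k\binom{\ell-m+k}k\right]
\ \ge\ (m/k)^k\,\ell^{-2k}.
\label{T1}
\end{equation}
Our uniform estimates hold in the range
\begin{equation}
k\le m\le(1-\delta)\ell,\qquad k\ \text{and}\ \delta>0\ \text{fixed},
\label{range}
\end{equation}
which includes the dilute limit $k\ll m\ll\ell$ of BRW. In this range, $C$ denotes a constant depending only on $k$ and $\delta$.

\begin{theorem}\label{exact}
{\rm(a)} For all $1\le k\le m<\ell$, the function $F$ is entire. The series (\ref{series}) and the integral (\ref{borel}) converge absolutely, and they agree. The convergence is uniform in $z_1,z_2$, up to and including the real axis.

{\rm(b)} In the range (\ref{range}), $|\Rbc(z_1,z_2)|\le C\ell^{-k}$ for all such $z_1,z_2$. If also $m\ge2k$, then
\begin{equation}
|\Rbc(z_1,z_2)-T_1\,g_1(z_1)g_1(z_2)|\le C\ell^{-2k}.
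\end{equation}
\end{theorem}

By (\ref{T1}), this error is $O(m^{-k}T_1)$.

Our third result also drops the approximation inside the traces. Put $d=\binom\ell k$ and $N=d^2$. Expand $V$ in an orthonormal basis of hermitian $d\times d$ matrices whose first element is $d^{-1/2}$ times the identity. Then
\begin{equation}
H=\sum_{a=1}^N\xi_aB_a,\qquad
\sum_aB_a\otimes B_a=v_0^2\sum_{J,I}O_{JI}\otimes O_{IJ},
\label{basis}
\end{equation}
with independent standard real Gaussians $\xi_a$ and hermitian $B_a$. Since $\sum_JO_{JJ}=\binom mk$ and $\tr O_{JI}=\delta_{JI}\binom mk/d$, the operator $B_1$ is the scalar $\sqrt{T_1}$ and the other $B_a$ are traceless. With $\partial_a=\partial/\partial\xi_a$, the exact contribution of $n$ contractions between the traces is
\begin{equation}
R_n(z_1,z_2)=\frac1{n!}\sum_{a_1,\dots,a_n}
\overline{\partial_{a_1}\!\cdots\partial_{a_n}G(z_1)}\;\;
\overline{\partial_{a_1}\!\cdots\partial_{a_n}G(z_2)}.
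\label{Rn}
\end{equation}

\begin{theorem}\label{true}
Let $\eta=\min(|\im z_1|,|\im z_2|)>0$. Then $R=\sum_{n\ge1}R_n$, and the following hold.

{\rm(a)} In the limit of Theorem~\ref{lead}, with $n$, $p$, $z_1$, and $z_2$ fixed,
\begin{equation}
\ell^{kn}R_n\to(n!)^2M_n\,g_n(z_1)g_n(z_2),\qquad
R-\sum_{j<p}R_j=O(\ell^{-kp}).
\end{equation}

{\rm(b)} In the range (\ref{range}), for $\eta\ge m^{-1/4}$,
\begin{equation}
|R-T_1\,g_1(z_1)g_1(z_2)|\le C\,T_1\left(\frac1{m\eta^4}+\frac1{m^k\eta^6}\right).
\end{equation}
\end{theorem}

\section{Analysis at leading order}

We prove Theorem~\ref{lead}. For a list $\Gamma=(J_1,I_1;\dots;J_n,I_n)$, let $\chi_\Gamma$ be the average of $\tr(O_{J_1I_1}\cdots O_{J_nI_n})$ over the $n!$ orderings of the factors. It is real, $|\chi_\Gamma|\le1$, and it is unchanged if each $J_b$ is exchanged with $I_b$. Wick's theorem gives
\begin{equation}
T_n=n!\,v_0^{2n}\sum_\Gamma\chi_\Gamma^2 .
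\label{Tchi}
\end{equation}

Call $\Gamma$ \emph{balanced} if each level is created as often as it is annihilated. Other lists contribute zero. Call a balanced list \emph{generic} if its $kn$ created levels are distinct. There are at most $(kn)!\,\ell^{kn}$ balanced lists, and at fixed $n$ only $O(\ell^{kn-1})$ of them are not generic.

Allow the indices within each $J_b$ and $I_b$ to come in any order. This counts each list $(k!)^{2n}$ times and does not alter $\chi_\Gamma^2$. A generic list is then specified by $kn$ distinct levels, one for each creation operator, and by a permutation $\sigma$ of $kn$ objects. The permutation pairs each creation operator with the annihilation operator of the same level.

To evaluate the trace, move paired operators next to each other. If all the operators anticommuted, we would obtain $\pm\prod_ia_i^\dagger a_i$. The sign would not depend on the ordering of the $n$ factors, because each factor is even. In fact, when $a_i$ stands to the left of $a_i^\dagger$, the factor $a_i^\dagger a_i$ must be replaced by $-a_ia_i^\dagger=a_i^\dagger a_i-1$. In our limit, the occupation numbers of finitely many distinct levels become independent, with mean $f$. Hence $\chi_\Gamma=\pm A(\sigma)+o(1)$, where
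\begin{equation}
A(\sigma)=\frac1{n!}\sum_{\text{orderings}}f^{\,kn-\nu}(f-1)^{\nu}.
\label{A}
\end{equation}
Here $\nu$ counts the pairs whose annihilation operator lies in a factor strictly to the left of that of its creation operator.

By (\ref{v0}), $v_0^2\sim(k!)^2[f(1-f)\ell^2]^{-k}$. Substitution in (\ref{Tchi}) shows that $M_n$ exists and that
\begin{equation}
M_n=\frac{S_n}{n!\,[f(1-f)]^{kn}},\qquad S_n=\sum_\sigma A(\sigma)^2 .
\label{MS}
\end{equation}
The upper bound in (\ref{twosided}) follows from $|A(\sigma)|\le\max(f,1-f)^{kn}$.

We will use the following factorization. Suppose that the $n$ factors split into groups with no pair joining two groups. Then $A(\sigma)$ is the product of the amplitudes of the groups, because a uniformly random ordering induces independent uniform orderings on them.

For the lower bound we must control the cancellations in (\ref{A}). We do so through the first moment $P_n=\sum_\sigma A(\sigma)$, which can be computed. Let
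\begin{equation}
h(s)=\frac1{1-f+fe^s},\qquad w_j=-\ln x+(2j+1)\pi i\quad(j\in\mathbb Z),
\end{equation}
so that the $w_j$ are the poles of $h$. Write $w_0=w=|w|e^{i\theta}$ with $0<\theta<\pi$, and note that $\lambda^{-1}=f(1-f)|w|^2$. With $(X)_k=X(X-1)\cdots(X-k+1)$, we show in the Appendix that
\begin{align}
(-1)^{kn}P_n&=\big[(\partial_s)_k\big]^n\,h(s)\Big|_{s=0}\label{Pexact}\\
&=\frac{2x^{(k-1)/2}}{1-f}\,\frac{(kn)!}{|w|^{kn+1}}\,[\cos\beta_n+o(1)]
\qquad(n\to\infty),\label{Pasym}
\end{align}
where $\beta_n=(kn+1)\theta+(k-1)\pi/2$.

The cosine cannot be small for two consecutive $n$. If $k\theta\notin\pi\mathbb Z$, then
\[
|\cos\beta_n|+|\cos\beta_{n-1}|\ge|\sin k\theta|>0 .
\]
If $k\theta\in\pi\mathbb Z$, then $|\cos\beta_n|=|\sin(\theta+k\pi/2)|$ for all $n$. This vanishes only if $k$ is odd and $\theta=\pi/2$, which contradicts $k\theta\in\pi\mathbb Z$.

The Cauchy--Schwarz inequality gives $S_n\ge P_n^2/(kn)!$. Thus there is $c'>0$ such that, for every large $n$, the bound $S_j\ge c'(kj)!\,|w|^{-2kj}$ holds for $j=n$ or for $j=n-1$. Next, keep only those $\sigma$ that pair the last factor with itself in one fixed way. Factorization gives $S_n\ge f^{2k}S_{n-1}$, with $S_0=1$. It follows that
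\[
S_n\ge c\,n^{-k}(kn)!\,|w|^{-2kn}\qquad\text{for all }n\ge1 .
\]
With (\ref{MS}) this proves (\ref{twosided}). By Stirling's formula, $M_n^{1/n}$ lies between two positive multiples of $n^{k-1}$, which completes part (a).

For $k\ge2$, a second Borel summation does not help on the positive axis. Consider ${\cal B}(y)=\sum_nM_ny^n/\Gamma(1+\alpha n)$ with $\alpha>0$. For $\alpha<k-1$ its radius of convergence is zero. For $\alpha=k-1$ the radius is positive and finite, so Pringsheim's theorem gives a singularity on the positive axis. For $\alpha>k-1$ it is entire, but monotone convergence gives $\int_0^\infty e^{-t}{\cal B}(yt^\alpha)\,dt=\infty$ for every $y>0$.

Now let $k=1$. By factorization, each cycle of $\sigma$ of length $j$ contributes to $A(\sigma)$ a factor $\alpha_j$ that depends only on $j$. Put $r=y/[f(1-f)]$. The exponential formula for permutations, with (\ref{Pexact}) and (\ref{MS}), gives
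\begin{equation}
h(-s)=\exp\sum_{j\ge1}\frac{\alpha_js^j}j,\qquad
{\cal M}(y)=\exp\sum_{j\ge1}\frac{\alpha_j^2r^j}j .
\label{expf}
\end{equation}
The Hadamard product of $1/h$ is $e^{fs}\prod_i(1-s/w_i)e^{s/w_i}$. Hence $\alpha_1=f$, and $\alpha_j=(-1)^j\sum_iw_i^{-j}$ for $j\ge2$. Inserting these in the second formula yields
\begin{equation}
{\cal M}(y)=e^{xy}\prod_{i,j\in\mathbb Z}
\left[\Big(1-\frac r{w_iw_j}\Big)e^{r/(w_iw_j)}\right]^{-1}.
\label{product}
\end{equation}
Since $\sum_{i,j}|w_iw_j|^{-2}<\infty$, this is a meromorphic function without zeros.

The poles nearest the origin come from $i,j\in\{0,-1\}$, where $w_{-1}=w^*$. They lie at $r=|w|^2$ (twice), $r=w^2$, and $r=w^{*2}$. The first is the double pole at $y=1/\lambda$. Its coefficient $C_f=\lim_{y\uparrow1/\lambda}(1-\lambda y)^2{\cal M}(y)$ is nonzero, and it is positive because $M_n>0$.

Suppose $x\ne1$. The other two nearest poles are then distinct and simple, which gives the first line of (\ref{k1asym}). Moreover, $w_iw_j$ is real only when $w_j=w_i^*$, so all real poles are positive.

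Suppose $x=1$. The two poles then merge into a double pole at $y=-1/\lambda=-\pi^2/4$. In this case $\alpha_j=0$ for odd $j\ge3$, so $e^{-y}{\cal M}(y)$ is even. The coefficients of the two double poles therefore have ratio $e^{-\pi^2/2}$. This gives the second line of (\ref{k1asym}) and proves Theorem~\ref{lead}.

The pole on the negative axis was not noticed in \cite{sred}. It means that, at half filling, the leading-order integral (\ref{borel}) is undefined even when $z_1$ and $z_2$ lie in the same half-plane.

\section{Analysis for finite $\ell$}

We prove Theorem~\ref{exact} by combining two bounds on $T_n$. Both use the map $\Phi(X)=\sum_aB_aXB_a$, which acts on operators on the $m$-particle space. It is self-adjoint for the Hilbert--Schmidt inner product. Its eigenvalues and their multiplicities were found by BRW \cite{brw2} (see also \cite{kota05}):
\begin{equation}
q_s=v_0^2\binom{m-s}k\binom{\ell-m+k-s}k,\qquad
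D_s=\binom\ell s^2-\binom\ell{s-1}^2,
\label{qs}
\end{equation}
for $0\le s\le\min(m,\ell-m)$.

We recall a short derivation. The map $LX=\sum_ia_iXa_i^\dagger$ lowers the particle number by one, and $LL^\dagger-L^\dagger L=\ell-2m$ on $m$-particle operators. These maps thus generate an $SU(2)$ algebra. Counting dimensions, there are $D_s$ multiplets that run from particle number $s$ to $\ell-s$. On them $L^\dagger L=(m-s)(\ell-m-s+1)$. Since $\Phi=v_0^2L^{\dagger k}L^k/(k!)^2$, eq.~(\ref{qs}) follows. Also $H=L^{\dagger\,m-k}V/(m-k)!$, so $H$ has components only with $s\le k$.

The eigenvalue $q_0=1$ belongs to the identity operator, and
\begin{equation}
0\le q_s\le q_1\le1-1/m\qquad(s\ge1).
\label{gap}
\end{equation}

\medskip\noindent\emph{The first bound.}
Put $\tau_n=D^{-2}\sum_sD_sq_s^n$. We claim that, for any unitary operators $U_0,\dots,U_n$,
\begin{equation}
\sum_{a_1,\dots,a_n}\big|\tr(U_0B_{a_1}U_1\cdots B_{a_n}U_n)\big|^2\le\tau_n,
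\label{holder}
\end{equation}
with equality when all $U_i=1$. Indeed, the map $X\mapsto YXY^\dagger$ has trace $|\Tr Y|^2$. The left side is therefore $D^{-2}$ times the trace of ${\cal U}_0\Phi\,{\cal U}_1\cdots\Phi\,{\cal U}_n$, where ${\cal U}_iX=U_iXU_i^\dagger$. Each ${\cal U}_i$ is unitary and $\Phi\ge0$, so H\"older's inequality for Schatten norms gives the claim.

By (\ref{basis}), the case $U_i=1$ reads
\begin{equation}
\tau_n=v_0^{2n}\sum_\Gamma|\tr(O_{J_1I_1}\cdots O_{J_nI_n})|^2 .
\label{tauO}
\end{equation}
Averaging over orderings cannot increase this sum of squares. Hence (\ref{Tchi}) gives
\begin{equation}
0\le T_n/n!\le\tau_n .
\label{first}
\end{equation}
This does not yet give convergence, because $\tau_n\to D^{-2}$ as $n\to\infty$. The same saturation is known for nested contractions in the SYK model \cite{cotler,jv}.

\medskip\noindent\emph{The second bound.}
Let $\zeta_1,\dots,\zeta_N$ be independent standard \emph{complex} Gaussians, and put $Y=\sum_a\zeta_aB_a$. Two factors of $Y$ have zero contraction, so
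\[
T_n=\overline{|\tr Y^n|^2}\le\overline{\|Y\|^{2n}} .
\]
Take unit vectors $\phi,\psi$, with projectors $\Pi_\phi,\Pi_\psi$. Each projector is $1/D$ plus a traceless operator of squared Hilbert--Schmidt norm $1-1/D$. Using (\ref{gap}) and $D\ge2$,
\[
\sum_a|\langle\phi|B_a|\psi\rangle|^2=\Tr\big[\Pi_\phi\Phi(\Pi_\psi)\big]
\le\frac1D+q_1\Big(1-\frac1D\Big)\le1-\frac1{2m}.
\]
Thus $\|Y\|^2\le(1-\frac1{2m})|\zeta|^2$. Since $\overline{|\zeta|^{2n}}=N(N+1)\cdots(N+n-1)$,
\[
\frac{T_n}{n!}\le\Big(1-\frac1{2m}\Big)^n\binom{N+n-1}n .
\]
Put $b=1+\frac1{4m}$, so that $b(1-\frac1{2m})\le1-\frac1{4m}$. Multiplying by $b^n$ and summing the binomial series, we find
\begin{equation}
T_n/n!\le(4m)^N\,b^{-n}.
\label{second}
\end{equation}

It follows that $F$ is entire, with $|F(y)|\le F(|y|)\le(4m)^Ne^{|y|/b}$. Since $uv\le(u^2+v^2)/2$ and $b>1$, the function $e^{-(u^2+v^2)/2}F(uv)$ is integrable over $u,v\ge0$. It dominates the integrand of (\ref{borel}) and all its partial sums, for every $z_1,z_2$. This proves part (a).

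\medskip\noindent\emph{The size of the sum.}
Let $\mu_n=\int_0^\infty u^ne^{-u^2/2}du$. Then $\mu_{n+1}=n\mu_{n-1}$ and $\mu_n\mu_{n-1}=(n-1)!\sqrt{\pi/2}$. Cauchy--Schwarz gives $\mu_n^2\le\mu_{n-1}\mu_{n+1}=n\mu_{n-1}^2$. Together these yield
\begin{equation}
n!\,|g_n(z_1)g_n(z_2)|\le\mu_n^2/n!\le\sqrt{\pi/(2n)} .
\label{gbound}
\end{equation}

Let $n_0=\lceil8m(N\ln4m+2\ln D)\rceil$. Since $\ln b\ge1/(8m)$, eq.~(\ref{second}) gives
\[
\sum_{n\ge n_0}T_n/n!\le(4m+1)D^{-2}.
\]
For $p\le n<n_0$ we use (\ref{first}). With the weight $n^{-1/2}$, the term $s=0$ contributes at most $2\sqrt{n_0}\,D^{-2}$. For $s\ge1$, eq.~(\ref{gap}) gives $\sum_{n\ge p}q_s^n\le q_s^p+mq_s^{p+1}$. Finally, $N\le\ell^{2k}$, $\ln4m\le2m$, and $\ln D\le\ell$ imply $n_0\le33m^2\ell^{2k}$. We conclude that, for all $1\le k\le m<\ell$ and $p\ge1$,
\begin{equation}
\sum_{n\ge p}T_n\,|g_n(z_1)g_n(z_2)|\le
\sqrt{\frac\pi2}\left(\tau_p+m\tau_{p+1}+\frac{17\,m\ell^k}{D^2}\right).
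\label{tail}
\end{equation}

Next we show that, in the range (\ref{range}),
\begin{equation}
\tau_p\le C_p\,m^{-k(p-2)}\,\ell^{-2k}\qquad(p\ge1),
\label{taub}
\end{equation}
where $C_p$ depends only on $p$, $k$, and $\delta$. If $m>\ell/4$, then $v_0^2\le C\ell^{-2k}$. Counting balanced lists in (\ref{tauO}) gives $\tau_p\le C_p\ell^{-kp}$, as required. If $m\le\ell/4$, put $\gamma=m/(\ell-m)\le1/3$. By (\ref{qs}), $D_{m-j}\le D^2\gamma^{2j}$ and $q_{m-j}\le\binom jk/\binom mk$. Therefore
\[
\tau_p\le\binom mk^{-p}\sum_{j\ge k}\binom jk^p\gamma^{2j}
\le C_p\,m^{-kp}(m/\ell)^{2k},
\]
which is again (\ref{taub}).

In particular, $\tau_1+m\tau_2\le C\ell^{-k}$ and $\tau_2+m\tau_3\le C\ell^{-2k}$. For the last term of (\ref{tail}) we may assume that $\ell$ is large. If $k\le m<2k$, then $D\ge\binom\ell k$, and the term is $O(\ell^{-k})$. If $m\ge2k$, then $D\ge\binom\ell{2k}$, and it is $O(\ell^{1-3k})=O(\ell^{-2k})$. Taking $p=1$ and $p=2$ in (\ref{tail}) proves part (b).

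\section{Analysis of the true correlation function}

We prove Theorem~\ref{true}. Let $Z(t)=\tr e^{-itH}$, so that
\begin{equation}
G(z)=\mp i\int_0^\infty dt\,e^{\pm izt}Z(\pm t).
\label{GZ}
\end{equation}
By Duhamel's formula, the $n$th derivative of $Z(t)$ in directions $X_1,\dots,X_n$ is $(-it)^n$ times the average of
\begin{equation}
\tr\big(e^{-it_0H}X_{\pi(1)}e^{-it_1H}\cdots X_{\pi(n)}e^{-it_nH}\big).
\label{duhamel}
\end{equation}
The average is over permutations $\pi$ and over times $t_i$ of the sign of $t$ with $\sum_it_i=t$. Write $|\nabla^nZ|$ for the Euclidean norm of the array $\partial_{a_1}\cdots\partial_{a_n}Z$. Eqs.~(\ref{holder}) and (\ref{GZ}) give, for every realization of $H$,
\begin{equation}
|\nabla^nZ(t)|\le|t|^n\sqrt{\tau_n},\qquad
|\nabla^nG(z)|\le n!\,|\im z|^{-n-1}\sqrt{\tau_n}.
\label{grad}
\end{equation}

We use the standard expansion of a function of Gaussian variables in Hermite polynomials \cite{janson}; it is applied to the SYK partition function, for example, in \cite{knns}. If $G_n$ is the component of $G$ of total degree $n$, then different components are orthogonal, and
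\[
\overline{G_n(z_1)G_n(z_2)}=R_n,\qquad
\overline{|\nabla^pG|^2}=\sum_{n\ge p}\frac{n!}{(n-p)!}\,\overline{|G_n|^2}.
\]
Hence $R=\sum_{n\ge1}R_n$. Since $n!/(n-p)!\ge p!$, Cauchy--Schwarz and (\ref{grad}) give
\begin{equation}
\sum_{n\ge p}|R_n|\le p!\,\tau_p\,\eta^{-2p-2}.
\label{remainder}
\end{equation}
With (\ref{taub}), this proves the remainder estimate in part (a).

We next need the Gaussian law of Mon and French with an error bound. We integrate by parts, as is done for the SYK resolvent in \cite{bc}. Let $\varphi(t)=\overline{Z(t)}$, and define the nonnegative form
\[
Q(X,Y)=\tr\big[X^\dagger(1-\Phi)Y\big]=\tfrac12\sum_a\tr\big([B_a,X]^\dagger[B_a,Y]\big).
\]
Gaussian integration by parts gives
\[
\varphi'(t)+t\varphi(t)=\int_0^tdu\;\overline{Q\big(e^{i(t-u)H},e^{-iuH}\big)} .
\]
The Hilbert--Schmidt norm of $[B_a,e^{iuH}]$ is at most $|u|$ times that of $[B_a,H]$. For $t\ge0$ the right side is therefore at most $\kappa t^3/6$ in modulus, where $\kappa=\overline{Q(H,H)}$. Solving the differential equation, and using that $\varphi$ is even, we get
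\begin{equation}
|\varphi(t)-e^{-t^2/2}|\le\kappa t^2/6 .
\label{gauss}
\end{equation}
Recall that $\overline{\tr H^2}=1$ and that $H$ has components only with $s\le k$. Thus, by (\ref{qs}), in the range (\ref{range}),
\[
\kappa\le\max_{s\le k}(1-q_s)\le\frac{k^2}{m-k+1}+\frac{k^2}{\ell-m+1}\le\frac Cm .
\]

We can now prove part (b). The averaged gradient of $G$ with respect to $V$ is a $U(\ell)$-invariant $d\times d$ matrix. The $k$-particle representation is irreducible, so this matrix is a multiple of the identity. Only $a=1$ then contributes to $R_1$. Since $B_1=\sqrt{T_1}$,
\[
R_1=T_1\,\overline{G'(z_1)}\;\overline{G'(z_2)}.
\]
Eqs.~(\ref{GZ}) and (\ref{gauss}) give $|\overline{G'(z_i)}+g_1(z_i)|\le\kappa\eta^{-4}$. Also $|g_1|\le1$, and $\kappa\eta^{-4}\le C$ for $\eta\ge m^{-1/4}$. Hence
\[
|R_1-T_1g_1(z_1)g_1(z_2)|\le CT_1/(m\eta^4).
\]
By (\ref{remainder}), (\ref{taub}), and (\ref{T1}), $|R-R_1|\le2\tau_2\eta^{-6}\le CT_1m^{-k}\eta^{-6}$. This proves part (b).

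It remains to find the limit of $R_n$ in part (a). Let $X_\Gamma(z)$ be the averaged $n$th derivative of $G(z)$ in the directions $O_{J_1I_1},\dots,O_{J_nI_n}$. Let $\Gamma^*$ be the list with each $J_b$ and $I_b$ exchanged. By (\ref{basis}),
\begin{equation}
R_n=\frac{v_0^{2n}}{n!}\sum_\Gamma X_\Gamma(z_1)X_{\Gamma^*}(z_2).
\label{RnX}
\end{equation}
The ensemble is invariant under phase rotations of the individual levels, so only balanced lists contribute. Since $|X_\Gamma(z_i)|\le n!\,\eta^{-n-1}$, those that are not generic contribute $O(\ell^{-kn-1})$.

For a generic list, let $K$ be its set of $kn$ levels. Write $H=H'+H''$, where $H''$ contains the $O(\ell^{2k-1})$ terms that involve a level in $K$. Then $\overline{\tr H''^2}=O(1/\ell)$. Replacing $H$ by $H'$ in (\ref{duhamel}) changes it by at most $|t|(\tr H''^2)^{1/2}$.

The operator $H'$ commutes with each $O_{J_bI_b}$. The product of these $n$ factors, in any order, is a function of the occupation numbers in $K$. Once those numbers are fixed, $H'$ is a $k$-body model on $\ell-kn$ levels. Its filling tends to $f$, and its variance $\overline{\tr H'^2}$ tends to one. By (\ref{gauss}), the averaged derivative of $Z(t)$ is therefore
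\[
(-it)^ne^{-t^2/2}\chi_\Gamma+o(1).
\]
Dominated convergence in (\ref{GZ}) gives $X_\Gamma(z)=n!\,g_n(z)\chi_\Gamma+o(1)$. The error is uniform in $\Gamma$, because there are only finitely many generic lists up to relabeling of the levels. Comparing (\ref{RnX}) with (\ref{Tchi}), we obtain
\[
R_n=T_n\,g_n(z_1)g_n(z_2)+o(\ell^{-kn}).
\]
This completes the proof of Theorem~\ref{true}.

\section{Conclusions}

The outcome of the binary correlation method depends on the order of two operations. If each $T_n$ is first replaced by its leading term at fixed filling, Borel summation fails for every $k$. If the sum over $n$ is done first, it converges, and in the range (\ref{range}) it tends to zero as BRW asserted.

It does not follow that the statistics are Poissonian. Theorem~\ref{exact} gives $\Rbc\to0$ also for $m=k$, where the model is the ordinary Gaussian unitary ensemble. In fact $\Rbc$ misses the correlation of each level with itself, and this is the whole connected correlation function of a Poisson spectrum.

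To see this, fix $\ell$ and $m$. In $\int|G(E+i\eta)|^2dE$, each pair of eigenvalues contributes a positive real part, and the diagonal terms sum to $\pi/(D\eta)$. The independent scalar term $\xi_1B_1$ of $H$ gives $|\varphi(t)|\le e^{-T_1t^2/2}$. Plancherel's theorem, applied to (\ref{GZ}) and (\ref{gn}), now yields
\begin{align*}
\int dE\;R(E+i\eta,E-i\eta)&\ \ge\ \frac\pi{D\eta}-\frac{\pi^{3/2}}{\sqrt{T_1}},\\
\int dE\;\Rbc(E+i\eta,E-i\eta)&\ \le\ \pi^{3/2}\sum_{n\ge1}\frac{T_n}{n!}<\infty .
\end{align*}
As $\eta\to0$ the first integral diverges, while the second stays bounded.

The remaining weakness of the BRW argument thus lies in the approximation inside each trace. Theorem~\ref{true} justifies it at leading order away from the real axis, but it fails as the axis is approached. We have not determined the statistics on the scale of the level spacing. We have also left open the exact exponential rate between the two bounds in (\ref{twosided}) for $k\ge2$.

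\section{Appendix}

We prove eqs.~(\ref{Pexact}) and (\ref{Pasym}). After summation over $\sigma$, every ordering in (\ref{A}) gives the same value, so we fix one. Call a pair \emph{backward} if its annihilation operator lies in an earlier factor than its creation operator. Each pair has weight $f$, less one if it is backward. Expanding the product of these weights gives
\begin{equation}
P_n=\sum_j(-1)^j\,r_j\,f^{\,kn-j}\,(kn-j)!\,,
\label{rook}
\end{equation}
where $r_j$ is the number of ways to choose $j$ disjoint backward pairs.

The $r_j$ are rook numbers of a Ferrers board. They satisfy the factorization identity of Goldman, Joichi, and White \cite{gjw}, which here reads
\begin{equation}
\sum_jr_j\,(X)_{kn-j}=\big[(X)_k\big]^n .
\label{gjw}
\end{equation}
To check it, take an integer $X\ge kn$. Assign to each creation operator either one of $X$ labels or an annihilation operator in an earlier factor, using nothing twice. The left side counts these assignments by the number of annihilation operators used. Now count them from left to right. On reaching the $i$th factor there are $X+k(i-1)$ possible targets, of which $k(i-1)$ are taken. Its $k$ creation operators can thus be assigned in $(X)_k$ ways, which gives the right side.

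With $u=e^s$ we have $(\partial_s)_p=u^p\partial_u^p$ and $h=1/[1+f(u-1)]$. Hence $(\partial_s)_ph|_{s=0}=p!\,(-f)^p$. Set $X=\partial_s$ in (\ref{gjw}), apply both sides to $h$ at $s=0$, and compare with (\ref{rook}). This proves (\ref{Pexact}).

The poles of $h$ nearest the origin are $w$ and $w^*$. Both are simple, with residue $-1/(1-f)$. So, for some $\varrho>|w|$ and all $p\ge0$,
\begin{equation}
\frac{h^{(p)}(0)}{p!}=\frac2{1-f}\,\re\,w^{-p-1}+O(\varrho^{-p}).
\label{hp}
\end{equation}
The polynomial $[(X)_k]^n$ has roots $0,\dots,k-1$, each repeated $n$ times. Therefore
\[
\big[(X)_k\big]^n=\sum_{j=0}^{kn}(-1)^j\binom{kn}j\,\epsilon_{n,j}\,X^{kn-j},
\]
where $\epsilon_{n,j}$ is the mean product of $j$ roots drawn without replacement. We have $0\le\epsilon_{n,j}\le k^j$, and $\epsilon_{n,j}\to[(k-1)/2]^j$ as $n\to\infty$ at fixed $j$. Eqs.~(\ref{Pexact}) and (\ref{hp}) give
\[
\frac{(-1)^{kn}P_n}{(kn)!}=\frac2{1-f}\,
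\re\bigg[w^{-kn-1}\sum_{j=0}^{kn}\frac{(-w)^j\epsilon_{n,j}}{j!}\bigg]
+O\big(e^{k\varrho}\varrho^{-kn}\big).
\]
By dominated convergence, the sum over $j$ tends to
\[
e^{-(k-1)w/2}=x^{(k-1)/2}e^{-i(k-1)\pi/2}.
\]
This is (\ref{Pasym}).

As a check, for $k=1$ eq.~(\ref{expf}) gives
\[
\ln{\cal M}(y)=xy+\frac{y^2}2+\frac{(1-x)^2}{12x}\,y^3+\cdots .
\]
Thus $M_1=x$, $M_2=(1+x^2)/2$, and $M_3=(1/x-2+7x+2x^3)/12$, in agreement with \cite{sred}.

\end{document}
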